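# Online Learning of Multi-Index Targets: How the Batch Size Selects the Features

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask whether the batch size $n_b$ changes which features a two-layer network learns, in addition to how fast it learns them. For one-pass Correlation loss SGD on Gaussian multi-index targets of leap index $\ell\ge3$ in dimension $d$, it does, with a sharp threshold at $n_b=d^{\ell-1}$. Below the threshold, on an open set of targets, all neurons recover at most one common direction. This holds for every learning rate schedule, at any polynomial width and sample size, and we find the exact exponent of the overlap with the missed directions. Above the threshold, for every target, a bounded number of steps produces features that span the whole leap subspace and satisfy the same algebraic relations as those of one giant step with $d^\ell$ samples. The second result rests on a new theorem about polynomials: all iterates of the gradient map of a real homogeneous polynomial have the same image, up to Zariski closure.

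## 1 Introduction

The cost of learning a low-dimensional target with one-pass stochastic gradient descent (SGD) is governed by the lowest degree $\ell$ in its Hermite expansion. For $\ell\ge3$, about $d^{\ell-1}$ samples are needed to correlate with the target (Ben Arous et al., 2021). Arnaboldi et al. (2024) studied how far these samples can be grouped into batches. Their guarantee for the square loss stops improving at $n_b=d^{\ell/2}$. With the correlation loss, about $d^{\ell-1}/n_b$ steps suffice all the way up to $n_b=d^{\ell-1}$. In that range, the batch size converts sequential work into parallel work at no cost in samples.

Their theorems concern single-index targets, where there is only one direction to find. When the target has several directions, one can also ask *whether the fast algorithm and the slow algorithm find the same ones*.

They do not. Consider a teacher made of two $\mathrm{He}_3$ neurons at an angle of $60^\circ$, and a student with the same activation. With batches of size $d^{1.99}$, no learning rate schedule and no polynomial amount of data gives features that explain more than three quarters of the teacher's variance, using second-layer weights of moderate size. With batches of size $d^{2.01}$, seven steps and four neurons explain all of it. We describe this transition for general $\ell$ and any fixed number of directions.

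## 2 Setting, contributions, and related works

The student is $f(z)=\frac1p\sum_{j=1}^pa_j\sigma(\langle w_j,z\rangle)$ with unit vectors $w_j\in\mathbb R^d$.

**Data model —** The samples are independent, with
$$y=h^\star(W^\star z)+\sqrt\Delta\,\xi,\qquad z\sim\mathcal N(0,I_d),\quad \xi\sim\mathcal N(0,1).$$
The matrix $W^\star\in\mathbb R^{k\times d}$ has orthonormal rows spanning $V^\star$. We keep $k$, $h^\star$, $\sigma$ and $\Delta\geq0$ fixed as $d\to\infty$. Throughout, $\sigma$ is locally Lipschitz, and $\sigma'$ and $h^\star$ grow at most polynomially. The overlap of a neuron $w$ is $m=W^\star w\in\mathbb R^k$.

**Hardness of the learning task —** Let $\mathbf{He}_j$ be the $j$-th Hermite tensor. With standard Gaussian arguments, set
$$H_j(m)=\frac1{j!}\big\langle\mathbb E[h^\star(x)\mathbf{He}_j(x)],m^{\otimes j}\big\rangle,\qquad c_j=\mathbb E[\sigma(\xi)\mathrm{He}_j(\xi)].$$

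**Definition 1 (Leap subspace).** The *leap index* is $\ell=\min\{j\ge0:H_j\ne0\}$. We assume $\ell\ge3$ and $c_\ell\ne0$, and write
$$P=c_\ell H_\ell,\qquad F=\nabla P,\qquad V_\ell=\operatorname{span}F(\mathbb R^k).$$
The *leap subspace* $V_\ell$ is spanned by the directions on which the leading Hermite component of the target depends. We write $F^T$ for the $T$-fold composition of $F$.

**Training algorithm —** We use the Correlation loss SGD of Arnaboldi et al. (2024). The neurons start independent and uniform on the sphere, $a_j=1$, and each step uses a fresh batch shared by all neurons:
$$w_{j,t+1}=\frac{w_{j,t}+\gamma_{j,t}\,g_{j,t}}{\|w_{j,t}+\gamma_{j,t}\,g_{j,t}\|},\qquad g_{j,t}=\frac1{n_b}\sum_{\nu=1}^{n_b}y^\nu\sigma'(\langle w_{j,t},z^\nu\rangle)z^\nu. \tag{1}$$
The factor $1/p$ is absorbed in the learning rate. A *constant learning rate* is a number $\gamma>0$ that may depend on $d$. A *schedule* is any choice of $\gamma_{j,t}>0$ made before the batch of step $t$ is drawn. It may depend on the whole past, and even on $W^\star$.

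**High-dimensional regime —** We take $n_b=\lceil d^\mu\rceil$ with $\mu>0$. An event holds *with overwhelming probability* (w.o.p.) if it fails with probability $O(d^{-M})$ for every $M$.

Our **main contributions** are the following.

- For $\mu<\ell-1$ and $\sigma=\mathrm{He}_\ell$, we exhibit an open set of targets with $V_\ell=\mathbb R^k$ on which no schedule recovers more than one direction. We determine the exponent of the remaining overlap, for constant learning rates and for schedules (Theorem 1).
- For $\mu>\ell-1$ and every target, we identify the law of the learned features and show that $\dim V_\ell$ neurons recover all of $V_\ell$ (Theorem 2).
- We deduce a separation in test error between the two sides of the threshold (Corollary 1).
- We prove that iterating a real gradient map creates no new algebraic relation (Theorem 3). This is why Theorem 2 needs no nondegeneracy assumption.

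**Other related works —** One giant step recovers $V_\ell$ from about $d^\ell$ samples. This is due to Damian et al. (2022) for $\ell=2$ and to Dandi et al. (2024) in general. The closest work to our positive result is Zhang et al. (2025), who treat the quadratic case. There the dynamics is a matrix power iteration, and stopping it early preserves all directions with $d^{1+o(1)}$ samples. We use the same idea of taking few steps. For $\ell\ge3$ the iteration is nonlinear, and whether it preserves the span is the question answered by Theorem 3. Our count of the steps uses the recursion familiar from tensor power iteration (Richard and Montanari, 2014; Huang et al., 2020).

Small steps do find all directions of an additive target with nearly orthogonal neurons (Oko et al., 2024). The closest work to our negative result is Şimşek et al. (2025). For the population correlation loss and equiangular teachers, they prove that the average of the teacher's neurons becomes a local minimum when the angle is small, and they observe numerically that gradient flow is trapped there. We show that stochastic dynamics with arbitrary step sizes cannot avoid such a trap, and we find the batch size at which this stops being true.

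Barzilai and Shamir (2026) bound the time SGD needs to find any direction, whereas our obstruction persists after one has been found. Ghosh et al. (2023) show that the batch size affects the solution reached by a one-neuron autoencoder. Kovačević et al. (2026) prove an advantage of full-batch training that comes from reusing data. Smoothing and label transformations achieve lower sample complexity than (1) (Damian et al., 2023, 2025). Our statements concern the algorithm (1) itself.

## 3 Feature / Batch size tradeoffs

### 3.1 Small batches recover one direction

**Definition 2 (Unimodal target).** Let $k\ge2$. The target is *unimodal* if there is a unit vector $e$ with $P(e)>0$ such that:

1. the only critical points of $P$ on $\mathbb S^{k-1}$ where $P\ge0$ are $e$ and, for even $\ell$, $-e$;
2. the eigenvalues of $B=\nabla^2P(e)|_{e^\perp}/(\ell P(e))$ lie in $(0,1)$.

We write $\rho$ for the largest eigenvalue of $B$ and $\Pi$ for the projection of $\mathbb R^k$ onto $e^\perp$.

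Unimodality is an open condition on $P$. It forces $V_\ell=\mathbb R^k$, because $\nabla^2P(e)$ is invertible. Examples exist for all $k$, $\ell$ and $\rho$. With $m=(x,v)\in\mathbb R\times\mathbb R^{k-1}$, the Lagrange equations show that one can take
$$P=x\Big(x^2+\tfrac{\ell\rho}{\ell-1}\|v\|^2\Big)^{\frac{\ell-1}2}\ \ (\ell\text{ odd}),\qquad P=x^\ell+\tfrac{\ell\rho}2x^{\ell-2}\|v\|^2-\|v\|^\ell\ \ (\ell\text{ even}).$$

**Theorem 1 (Small batches).** *Let $\sigma=\mathrm{He}_\ell$, let the target be unimodal, and let $0<\mu<\ell-1$. Set*
$$\kappa=\begin{cases}(1-\rho)\min\Big(\dfrac12,\dfrac{\ell-1-\mu}{\ell-2}\Big)&\text{for constant learning rates,}\\[2ex](1-\rho)\min\Big(\dfrac12,\dfrac{\ell-1-\mu}{2(\ell-2)}\Big)&\text{for schedules.}\end{cases}$$
*In each of the two classes, the following holds for all $K,\varepsilon>0$.*

1. *For every choice of learning rates and every $p\le d^K$, w.o.p.*
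$$\max_{j\le p}\ \max_{t\le d^K}\ \|\Pi m_{j,t}\|\le d^{-\kappa+\varepsilon}.$$
2. *For some choice of learning rates, with probability bounded away from zero, a given neuron satisfies $\langle m_t,e\rangle\ge c$ and $\|\Pi m_t\|\ge d^{-\kappa-\varepsilon}$ at some time $t\le d^{\ell-1+\varepsilon}/n_b$. Here $c>0$ does not depend on $d$.*

For odd $\ell$, giving some neurons $a_j=-1$ does not help, since this only replaces $e$ by $-e$.

### 3.2 Large batches recover the leap subspace

Set $\mu_0=\infty$ and
$$\mu_T=\ell-1+\frac{\ell-2}{(\ell-1)^T-1},\qquad T\ge1 .$$
This sequence decreases from $\mu_1=\ell$ to $\ell-1$.

**Theorem 2 (Large batches).** *Let $\sigma$ and $h^\star$ be arbitrary as in Section 2, and fix $p$. Take $\gamma=d^{-\delta}$ with*
$$\mu_T<\min(\mu,1-2\delta)<\mu_{T-1}.$$
*Then $m_{j,t}\to0$ in probability for $t<T$, and $m_{1,T},\dots,m_{p,T}$ converge jointly in law to independent copies of*
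$$\theta^{(T)}=\frac{F^T(Z)}{\|F^T(Z)\|},\qquad Z\sim\mathcal N(0,I_k).$$
*A homogeneous polynomial $Q$ vanishes at $\theta^{(T)}$ with positive probability if and only if $Q\circ F\equiv0$. In particular, if $p\ge\dim V_\ell$, the limiting features span $V_\ell$ almost surely.*

For every $\mu>\ell-1$ there are $T$ and $\delta$ satisfying the hypothesis. The limits are unit vectors, so the neurons lie asymptotically inside $V^\star$.

To compare test errors, we refit the second layer. Let
$$\mathcal R(W)=\min_{\|a\|_\infty\le\log d}\mathbb E\big[(h^\star(W^\star z)-f(z))^2\big].$$

**Corollary 1 (Separation).** *Let $\sigma=\mathrm{He}_\ell$, and let the target be unimodal with $H_j=0$ for $j\ne\ell$.*

1. *In the setting of Theorem 2 with $p\ge\binom{k+\ell-1}{\ell}$, we have $\mathcal R(W_T)\to0$ in probability.*
2. *If $\mu<\ell-1$, then for every schedule and every $p\le d^K$, w.o.p.*
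$$\min_{t\le d^K}\mathcal R(W_t)\ge\mathbb E\operatorname{Var}\big(h^\star(x)\mid\langle e,x\rangle\big)-o(1),$$
*and the constant on the right is positive.*

In the example of the introduction, $P\propto x(x^2+v^2)$ and $\rho=2/3$. The teacher has variance $27/2$, the constant in part 2 is $27/8$, and $\mu_7<2.01<\mu_6$.

### 3.3 Illustration of Theorems 1 and 2

| Batch size | $0<\mu\le1$ | $1\le\mu\le\ell/2$ | $\ell/2\le\mu<\ell-1$ | $\mu>\ell-1$ |
|---|---|---|---|---|
| Constant learning rate | $\frac12$ | $\frac12$ | $\frac{\ell-1-\mu}{\ell-2}$ | $0$ |
| Schedule | $\frac12$ | $\frac{\ell-1-\mu}{2(\ell-2)}$ | $\frac{\ell-1-\mu}{2(\ell-2)}$ | $0$ |
| Directions recovered | $1$ | $1$ | $1$ | $k$ |

**Table 1: Feature / Batch size tradeoffs.** The first two rows give $\kappa/(1-\rho)$ for a unimodal target. The best overlap orthogonal to $e$ is $d^{-\kappa+o(1)}$.

Informally, the exponents arise as follows. Write $m=x(e+\eta)$ with $\eta\perp e$. Along gradient flow, $\|\eta\|$ decays like $x^{-(1-\rho)}$, so growing $x$ from $d^{-1/2}$ to $1$ in small steps costs a power of $d$. A single step multiplies the slowest component of $\eta$ by at least about $\rho$, however much it increases $x$. The other directions therefore survive only if $x$ grows in a few large jumps.

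Gradient noise allows such a jump only when $x^{\ell-2}\gtrsim\sqrt{d/n_b}$. At initialization, this requires $n_b\gtrsim d^{\ell-1}$. For constant learning rates, the exponent varies exactly on $\ell/2<\mu<\ell-1$, which is the self-interaction regime of Arnaboldi et al. (2024).

## 4 Algebraic description of the features

The spanning claim in Theorem 2 is easy when $\det\nabla^2P\not\equiv0$, since every $F^T$ then has an image with nonempty interior. Hesse claimed that the Hessian determinant vanishes identically only when $P$ depends on fewer linear variables. Gordan and Noether (1876) showed that this is true for $k\le4$ and false for $k\ge5$. For instance, Perazzo's cubic
$$P=x_1x_4^2+x_2x_4x_5+x_3x_5^2$$
has $V_\ell=\mathbb R^5$, yet $F_1F_3=F_2^2$. After one step the overlaps lie asymptotically on a quadric. The next step then starts from a non-generic point and could lose further dimensions. The following theorem shows that it never does.

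**Theorem 3 (Iterates of a gradient map).** *Let $P$ be a real homogeneous polynomial of degree at least $2$, and let $F=\nabla P$. For every $T\ge1$ and every polynomial $Q$,*
$$Q\circ F^T\equiv0\iff Q\circ F\equiv0.$$

For quadratic $P$, this says that all powers of a real symmetric matrix have the same range. Both realness and the gradient structure are needed: $F^2\equiv0$ for $P=(x_1+ix_2)^\ell$, and also for the real map $(x_1,x_2)\mapsto(x_2^2,0)$.

The proof is in Appendix C. In place of the spectral theorem, it finds an eigenvector in the directions normal to an invariant subvariety. This resembles the fixed point argument of Kollár and Szabó (appendix to Reichstein and Youssin, 2000). The proof concludes with Hardt's triviality theorem and Brouwer's theorem, through a radial retraction of Leray–Schauder type.

## 5 Conclusions

For Correlation loss SGD, the batch size $d^{\ell-1}$ at which the parallel speed-up ends is also the one at which recovery of the whole leap subspace begins. Below it, extra steps and extra data cannot compensate for a smaller batch.

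We do not treat the critical line $\mu=\ell-1$, nor the square loss, where neurons interact. Theorem 1 is proved for the Hermite activation and positive learning rates, and the schedule attaining its second exponent uses knowledge of the overlaps. Theorem 2 describes the network at the recovery time $T$, and training much longer may again align the neurons.

## References

- L. Arnaboldi, Y. Dandi, F. Krzakala, B. Loureiro, L. Pesce, L. Stephan (2024). Online learning and information exponents: on the importance of batch size, and time/complexity tradeoffs. arXiv:2406.02157.
- D. Barzilai, O. Shamir (2026). Limitations of SGD for multi-index models beyond statistical queries. arXiv:2602.05704.
- G. Ben Arous, R. Gheissari, A. Jagannath (2021). Online stochastic gradient descent on non-convex losses from high-dimensional inference. *JMLR* 22.
- J. Bochnak, M. Coste, M.-F. Roy (1998). *Real Algebraic Geometry*. Springer.
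- D. Burkholder (1973). Distribution function inequalities for martingales. *Ann. Probab.* 1.
- A. Damian, J. Lee, M. Soltanolkotabi (2022). Neural networks can learn representations with gradient descent. *COLT*.
- A. Damian, E. Nichani, R. Ge, J. Lee (2023). Smoothing the landscape boosts the signal for SGD. arXiv:2305.10633.
- A. Damian, J. Lee, J. Bruna (2025). The generative leap: tight sample complexity for efficiently learning Gaussian multi-index models.
- Y. Dandi, F. Krzakala, B. Loureiro, L. Pesce, L. Stephan (2024). How two-layer neural networks learn, one (giant) step at a time. *JMLR* 25.
- N. Ghosh, S. Frei, W. Ha, B. Yu (2023). The effect of SGD batch size on autoencoder learning. arXiv:2308.03215.
- P. Gordan, M. Noether (1876). Ueber die algebraischen Formen, deren Hesse'sche Determinante identisch verschwindet. *Math. Ann.* 10.
- R. Hardt (1980). Semi-algebraic local-triviality in semi-algebraic mappings. *Amer. J. Math.* 102.
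- J. Huang, D. Huang, Q. Yang, G. Cheng (2020). Power iteration for tensor PCA. arXiv:2012.13669.
- F. Kovačević, H. C. Ji, D. Wu, M. Soltanolkotabi, M. Mondelli (2026). Full-batch gradient descent outperforms one-pass SGD. arXiv:2602.02431.
- K. Oko, Y. Song, T. Suzuki, D. Wu (2024). Learning sum of diverse features. *COLT*.
- Z. Reichstein, B. Youssin (2000). Essential dimensions of algebraic groups and a resolution theorem for $G$-varieties. *Canad. J. Math.* 52.
- E. Richard, A. Montanari (2014). A statistical model for tensor PCA. *NeurIPS*.
- B. Şimşek, A. Bendjeddou, D. Hsu (2025). Learning Gaussian multi-index models with gradient flow. *AISTATS*; arXiv:2411.08798.
- B. Zhang, Z. Wang, H. Fu, J. Lee (2025). Neural networks learn generic multi-index models near information-theoretic limit. arXiv:2511.15120.

## Appendix A. Proof of Theorem 1

### A.1 Preliminaries

We follow one neuron and drop the index $j$. A union bound then covers $d^K$ neurons. Write $n=n_b$, let $v^\perp$ be the component of $v\in\mathbb R^d$ orthogonal to $V^\star$, and let $\zeta_t=g_t-\mathbb E_tg_t$, where $\mathbb E_t$ conditions on the past. Fix a small $\varepsilon>0$ and set $L=d^{\varepsilon/4}$. Constants $c,C$, and those implicit in $\asymp$, do not depend on $d$, $t$ or the learning rates.

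**Lemma 1.** *For any $\sigma$ as in Section 2:*

1. *If $\|m_t\|\le1/2$, then $\mathbb E_tg_t=W^{\star\top}F(m_t)+O(\|m_t\|^\ell)$. For $\sigma=\mathrm{He}_\ell$ this holds for all $m_t$ with no error term.*
2. *For every unit vector $v$ and $q\ge2$, $\ \mathbb E_t|\langle v,\zeta_t\rangle|^q\le C_qn^{-q/2}$.*
3. *If $\|m_t\|\le c$ or $\sigma=\mathrm{He}_\ell$, then $\|\zeta_t^\perp\|^2\asymp d/n$ w.o.p.*

*Proof.* Use $\sigma'=\sum_jc_{j+1}\mathrm{He}_j/j!$ and the identity
$$z\,\mathrm{He}_j(\langle w,z\rangle)=\mathbf{He}_{j+1}(z)[w^{\otimes j}]+j\,\mathrm{He}_{j-1}(\langle w,z\rangle)\,w .$$
They give
$$\mathbb E_tg_t=\sum_{j\ge\ell}\Big(c_jW^{\star\top}\nabla H_j(m_t)+c_{j+2}H_j(m_t)\,w_t\Big).$$
By Parseval's identity the $j$-th term is $O(j\|m_t\|^{j-1})$, which proves part 1. Part 2 is the Marcinkiewicz–Zygmund inequality for an average of $n$ independent centered variables with bounded moments.

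For part 3, condition on the labels and on the projections of the batch onto $V^\star+\mathbb Rw_t$. The component of $\zeta_t$ orthogonal to this space is then an isotropic Gaussian with variance $\hat v/n$ per coordinate, where $\hat v$ is the batch average of $y^2\sigma'(\langle w_t,z\rangle)^2$. Since $\mu>0$, we have $\hat v=\mathbb E_t\hat v+o(1)$ w.o.p. The mean $\mathbb E_t\hat v$ is a continuous function of $m_t$ on the closed unit ball. It is positive at $0$, and everywhere if $\sigma=\mathrm{He}_\ell$. Concentration of the Gaussian norm concludes, because the one remaining coordinate of $\zeta_t^\perp$ is negligible by part 2. ∎

**Lemma 2.** *Let $v_s\in\mathbb R^d$ be determined before the batch of step $s$. Then w.o.p., for all $t\le d^K$,*
$$\Big|\sum_{s<t}\langle v_s,\zeta_s\rangle\Big|\le Ln^{-1/2}\Big(\sum_{s<t}\|v_s\|^2\Big)^{1/2}.$$

*Proof.* Let $A_s^2=\sum_{i\le s}\|v_i\|^2$. For a fixed starting time $s$, on the event $A_s>0$, consider the martingale with increments
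$$D_i=\langle v_i,\zeta_i\rangle\,\mathbf 1\{A_i\le2A_s\}/(2A_s),\qquad i\ge s.$$
The Burkholder–Rosenthal inequality (Burkholder, 1973) bounds the $q$-th moment of its maximum by $C_q\,\mathbb E\big[(\sum_i\mathbb E_iD_i^2)^{q/2}+\sum_i|D_i|^q\big]$. By Lemma 1 this is $O(n^{-q/2})$. Hence w.o.p. the maximum is at most $Ln^{-1/2}/4$, for all $s\le d^K$ at once. Cut $[0,t)$ into epochs, starting a new one whenever $A_i$ exceeds twice its value at the previous start. The bounds for the epochs sum geometrically. ∎

### A.2 Removing the projection

From now on $\sigma=\mathrm{He}_\ell$. Rescaling the labels and the learning rates, we may assume $\ell P(e)=1$. Define
$$\tilde w_0=w_0,\qquad\tilde w_{t+1}=\tilde w_t+\tilde\gamma_tg_t,\qquad\tilde\gamma_t=\gamma_t\|\tilde w_t\|,$$
so that $w_t=\tilde w_t/\|\tilde w_t\|$. The accumulated signal and noise are measured by
$$X_t=m_0+\sum_{s<t}\tilde\gamma_sF(m_s),\qquad S_t^2=\frac dn\sum_{s<t}\tilde\gamma_s^2,\qquad R_t^2=1+S_t^2 .$$

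**Lemma 3.** *W.o.p., $\|m_0\|\le Ld^{-1/2}$ and, for all $t\le d^K$,*
$$\|W^\star\tilde w_t-X_t\|\le CLd^{-1/2}S_t,\qquad\|\tilde w_t\|\asymp R_t+\|X_t\|.$$

*Proof.* The bound on $m_0$ is standard, and the next one is Lemma 2 applied to each of the $k$ coordinates. Since $g_s^\perp=\zeta_s^\perp$,
$$\|\tilde w_t^\perp\|^2=\|w_0^\perp\|^2+\sum_{s<t}\tilde\gamma_s^2\|\zeta_s^\perp\|^2+2\sum_{s<t}\tilde\gamma_s\langle\tilde w_s^\perp,\zeta_s\rangle .$$
The first two terms together are $\asymp R_t^2$ by Lemma 1. The last is at most $2Ld^{-1/2}S_t\max_{s<t}\|\tilde w_s^\perp\|$ in absolute value, by Lemma 2. By induction on $t$ it is $o(R_t^2)$, so $\|\tilde w_t^\perp\|\asymp R_t$. ∎

The rest of the proof is deterministic on this event.

### A.3 A Lyapunov function

Let $E\subset\{\pm e\}$ be the set of maximizers of $P$ on the sphere.

**Lemma 4.** *Let $0<b<1-\rho$. There are a Lipschitz function $\phi\asymp\operatorname{dist}(\cdot,E)$ on $\mathbb S^{k-1}$ and a constant $u_*>0$ with the following property. For a unit vector $\theta$, $\|\chi\|\le c$ and $u>0$, put*
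$$v=\theta+uF(\theta+\chi),\qquad \theta'=v/\|v\|,\qquad \bar u=u/(1+u).$$

1. *If $u\le u_*$, then $\|v\|^b\phi(\theta')\le(1-cu)\phi(\theta)+Cu\|\chi\|$.*
2. *If $\phi(\theta)\le c$, then $\phi(\theta')\le(1-c\bar u)\phi(\theta)+C\bar u\|\chi\|$.*

*Proof.* Let $D=P(e)-P$ on the sphere, and let $\nabla_SP$ be the spherical gradient. For $\theta\propto e+\eta$ with small $\eta\perp e$,
$$F(\theta)=e+B\eta+O(\|\eta\|^2),\qquad D(\theta)=\tfrac12\eta^\top(I-B)\eta+O(\|\eta\|^3). \tag{2}$$
For even $\ell$, the neighbourhood of $-e$ is handled by symmetry. It follows that $\|\nabla_SP\|^2\le CD$ everywhere, and that $\liminf_{\theta\to E}\|\nabla_SP\|^2/(2D)\ge1-\rho$.

Take $\phi=\sqrt D\exp(C_0D)$, which is Lipschitz and comparable to the distance to $E$. In both cases of the lemma $\|v\|\asymp1+u$. The perturbation $\chi$ therefore contributes only the last terms, and we may set $\chi=0$.

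For part 1, write $F(\theta)=\ell P(\theta)\theta+\nabla_SP(\theta)$. Points of $E$ are fixed, so let $\theta\notin E$. Taylor's formula gives $D(\theta')=D(\theta)-(u+O(u^2))\|\nabla_SP\|^2$. Hence
$$\log\frac{\|v\|^b\phi(\theta')}{\phi(\theta)}\le u\Big[b\ell P-\frac{\|\nabla_SP\|^2}{2D}-C_0\|\nabla_SP\|^2\Big]+O(u^2).$$
Since $\ell P\le1$ and $b<1-\rho$, the bracket is at most $-c$ on an open neighbourhood of $E$, for any $C_0\ge0$. On the compact complement, $P<0$ wherever $\nabla_SP=0$. So the bracket is at most $-c$ there as well, once $C_0$ is large. Taking $u_*$ small proves part 1.

For part 2, (2) gives $\theta'\propto e+\eta'$ with
$$\eta'=(I-\bar u(I-B))\eta+O(\bar u\|\eta\|^2).$$
Thus $D(\theta')\le(1-(1-\rho)\bar u)D(\theta)+O(\bar u\|\eta\|^3)\le(1-c\bar u)D(\theta)$. ∎

### A.4 Proof of the upper bound

Let $r_t=\|X_t\|/R_t$, $\theta_t=X_t/\|X_t\|$ and $r_-=d^{-1/2+\varepsilon}$. By homogeneity of $F$ and Lemma 3,
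$$X_{t+1}=\|X_t\|\big(\theta_t+u_tF(\theta_t+\chi_t)\big),\qquad R_{t+1}\ge R_t\sqrt{1+c\gamma_t^2d/n}, \tag{3}$$
where
$$u_t=\gamma_t\big(\|X_t\|/\|\tilde w_t\|\big)^{\ell-2}\le C\gamma_tr_t^{\ell-2},\qquad\|\chi_t\|\le CLd^{-1/2}/r_t .$$

**Near initialization.** If $r_t\le r_-$, then $\|m_t\|\le Cr_-$, and so
$$r_{t+1}\le r_-\,\frac{1+C\gamma_tr_-^{\ell-2}}{\sqrt{1+c\gamma_t^2d/n}}. \tag{4}$$
Since $\mu<\ell-1$, we have $r_-^{\ell-2}=o(\sqrt{d/n})$ for small $\varepsilon$. The right side of (4) is therefore at most $2r_-$.

If $\gamma_t\ge\gamma_c:=d^{\mu-\ell/2+\ell\varepsilon}$, then also $r_-^{\ell-2}=o(\gamma_td/n)$, and the right side is at most $r_-$. A constant learning rate $\gamma\ge\gamma_c$ thus keeps $\|m_t\|\le Cr_-$ throughout, which is stronger than the claim. For constant learning rates we now assume $\gamma<\gamma_c$.

**The invariant.** For a small constant $c_1$, set
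$$r_+=\begin{cases}c_1\min\big(1,\gamma_c^{-1/(\ell-2)}\big)&\text{for constant learning rates,}\\ c_1\min\big(1,(d/n)^{1/(2\ell-4)}\big)&\text{for schedules.}\end{cases}$$
In both cases $r_-/r_+=d^{-\kappa/(1-\rho)+O(\varepsilon)}\to0$. We show by induction that, for a large constant $C_1$,
$$\mathcal V_t:=\min(r_t,r_+)^b\,\phi(\theta_t)\le C_1r_-^b, \tag{5}$$
with $\mathcal V_t=0$ if $X_t=0$. This holds at $t=0$. Whenever $r_t>r_-$, we have $\|\chi_t\|=o(1)$ and $\min(r_t,r_+)^b\|\chi_t\|\le r_-^b$. There are four cases.

- *$r_t\le r_-$.* Then $r_{t+1}\le2r_-$, and (5) follows because $\phi$ is bounded.
- *$r_-<r_t\le r_+$ and $u_t\le u_*$.* Since $R_{t+1}\ge R_t$, Lemma 4(1) gives $\mathcal V_{t+1}\le(1-cu_t)\mathcal V_t+Cu_tr_-^b$.
- *$r_-<r_t\le r_+$ and $u_t>u_*$.* For a constant learning rate $u_t\le Cc_1$, so this case does not occur. For a schedule $u_t\le Cc_1\gamma_t\sqrt{d/n}$, so (3) gives
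$$r_{t+1}\le Cc_1r_t(1+u_t)/u_t\le Cc_1r_t.$$
Moreover $\phi(\theta_{t+1})\le C(\phi(\theta_t)+\|\chi_t\|)$, by Lemma 4(2) if $\phi(\theta_t)\le c$ and trivially otherwise. For small $c_1$ we get $\mathcal V_{t+1}\le\frac12(\mathcal V_t+r_-^b)$.
- *$r_t>r_+$.* By (5), $\phi(\theta_t)=o(1)$. Lemma 4(2) gives $\mathcal V_{t+1}\le(1-c\bar u_t)\mathcal V_t+C\bar u_tr_-^b$.

Each case preserves (5). Finally, Lemma 3 and $\min(r,1)\le\min(r/r_+,1)^b$ give
$$\|\Pi m_t\|\le C\min(r_t,1)\,\phi(\theta_t)+Cr_-\le C(r_-/r_+)^b .$$
Taking $b$ close to $1-\rho$ and $\varepsilon$ small proves part 1 of Theorem 1. ∎

### A.5 The exponents are attained

Take, in the two classes respectively,
$$\gamma_t=\bar\gamma:=d^{\mu-\ell/2-\varepsilon},\qquad\text{or}\qquad\gamma_t=\bar\gamma\min\big(1,\sqrt{n/d}\,\|X_t\|^{\ell-2}\big)\ \text{ with }\ \bar\gamma:=d^{-\varepsilon}\sqrt{n/d}.$$
Write $X_t=x_t(e+\eta_t)$ with $\eta_t\perp e$. Split $\eta_t=\eta_t'+\eta_t''$ orthogonally, with $\eta_t'$ in the $\rho$-eigenspace of $B$. For any small constant $c_0$, with probability bounded below,
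$$1<\sqrt d\,x_0<2,\qquad\|\eta_0''\|<c_0/2<\|\eta_0'\|<c_0 .$$
Let $\tau$ be the first time $x_t\ge1$, capped at $d^\ell$. We show by induction that, up to time $\tau$,
$$x_t\text{ and }x_t\|\eta_t'\|\text{ are nondecreasing},\qquad\|\eta_t''\|\le\|\eta_t'\|\le c_0,\qquad S_t^2\le Cd^{-\varepsilon}\log d. \tag{6}$$

Suppose (6) holds up to $t<\tau$. Lemma 3 gives $\|\tilde w_t\|\asymp1$ and
$$\|W^\star\tilde w_t-X_t\|=o(d^{-1/2})=o(x_t\|\eta_t\|).$$
In this subsection, set $u_t=x_{t+1}/x_t-1$. By (2),
$$u_t\asymp\gamma_tx_t^{\ell-2},\qquad\eta_{t+1}=(I-\bar u_t(I-B))\eta_t+O(c_0\bar u_t\|\eta_t\|).$$
The other eigenvalues of $B$ lie in $(0,\rho)$. For small $c_0$, the middle condition of (6) is therefore preserved. With $b=1-\rho+\varepsilon<1$, we also have
$$\frac{\|\eta_{t+1}'\|}{\|\eta_t'\|}\ge1-b\bar u_t\ge\max\big((1+u_t)^{-b},\,1-b\big), \tag{7}$$
which gives the first condition. Both choices of $\gamma_t$ satisfy $\gamma_t^2d/n\le Cd^{-\varepsilon}\min(u_t,1)$. Since $\sum_{s\le t}\min(u_s,1)\le1+C\log(1/x_0)$, the third condition follows.

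Next, $u_t\ge cd^{\mu-\ell+1-\varepsilon}$, so $\tau\le Cd^{\ell-1-\mu+\varepsilon}\log d$. Let $x_+=\min(1,\bar\gamma^{-1/(\ell-2)})$. While $x_t<x_+$ we have $u_t\le C$. At the first time $x_t\ge x_+$, we therefore have $x_t\le Cx_+$, and (7) gives $\|\eta_t'\|\ge c(x_0/x_+)^b$.

From then until $\tau$, we have $\gamma_t=\bar\gamma$ and $u_t\ge c(x_t/x_+)^{\ell-2}$. The growth is doubly exponential, so $O(\log\log d)$ steps remain. By (7), each multiplies $\|\eta'_t\|$ by at least $1-b$.

At time $\tau$, Lemma 3 gives $\|\tilde w_\tau\|\asymp x_\tau$. Hence $\langle m_\tau,e\rangle\ge c$ and
$$\|\Pi m_\tau\|\asymp\|\eta_\tau\|\ge c\,(x_0/x_+)^b(\log d)^{-C}\ge d^{-\kappa-O(\varepsilon)} .$$
Since $\varepsilon$ is arbitrary, this proves part 2 of Theorem 1. ∎

## Appendix B. Proof of Theorem 2 and Corollary 1

### B.1 The limiting law

Let $\bar\mu=\min(\mu,1-2\delta)$ and $\Gamma=\max(1,\gamma\sqrt{d/n})\asymp\gamma d^{-(\bar\mu-1)/2}$. Define $\alpha_0=1/2$ and $\alpha_{t+1}=(\ell-1)\alpha_t-(\bar\mu-1)/2$, that is,
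$$\alpha_t=\frac{\bar\mu-1-(\ell-1)^t(\bar\mu-\ell+1)}{2(\ell-2)} .$$
This sequence is decreasing, and the hypothesis says exactly that $\alpha_T<0<\alpha_{T-1}$.

Put $Z_d=\sqrt d\,m_0$. With all orders of magnitude understood in probability, we show for $t<T$ that
$$m_t=\lambda_t\big(F^t(Z_d)+o(1)\big),\qquad 0<\lambda_t\asymp d^{-\alpha_t}. \tag{8}$$
This is clear for $t=0$. If it holds at $t<T$, then $\lambda_t\to0$. Since $\alpha_t\le1/2$ and $\bar\mu>\ell-1$, we also have $\gamma\lambda_t^{\ell-2}\to\infty$ and $\sqrt n\,\lambda_t^{\ell-1}\to\infty$. Lemma 1 then gives
$$W^\star(w_t+\gamma g_t)=m_t+\gamma F(m_t)+O(\gamma\lambda_t^\ell+\gamma n^{-1/2})=\gamma\lambda_t^{\ell-1}\big(F^{t+1}(Z_d)+o(1)\big),$$
and $\gamma\lambda_t^{\ell-1}\asymp\Gamma d^{-\alpha_{t+1}}$.

The component of $w_t+\gamma g_t$ orthogonal to $V^\star$ is $w_t^\perp+\gamma\zeta_t^\perp+O(\gamma\lambda_t^\ell)$, where
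$$\|w_t^\perp+\gamma\zeta_t^\perp\|^2=1-o(1)+O(\gamma n^{-1/2})+\gamma^2\|\zeta_t^\perp\|^2\asymp\Gamma^2 .$$
If $t+1<T$, then $\alpha_{t+1}>0$. The normalization in (1) is then $\asymp\Gamma$, and (8) holds at $t+1$.

If $t+1=T$, the component in $V^\star$ dominates. Indeed $F^T\not\equiv0$ by Theorem 3, so $F^T(Z)\ne0$ almost surely. Thus $m_T=F^T(Z_d)/\|F^T(Z_d)\|+o(1)$. The vectors $Z_d$ of the $p$ neurons converge to independent standard Gaussians, which gives the joint limit.

A nonzero polynomial vanishes at $Z$ with probability zero. So $Q(\theta^{(T)})=0$ has positive probability if and only if $Q\circ F^T\equiv0$, which by Theorem 3 means $Q\circ F\equiv0$. Taking $Q$ linear shows that $\theta^{(T)}$ lies in $V_\ell$ and avoids any given proper subspace of $V_\ell$ almost surely. Hence $\dim V_\ell$ independent copies span $V_\ell$. ∎

### B.2 The test error

For unit vectors $w,w'$,
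$$\mathbb E\big(\mathrm{He}_\ell(\langle w,z\rangle)-\mathrm{He}_\ell(\langle w',z\rangle)\big)^2=2\,\ell!\,(1-\langle w,w'\rangle^\ell)\le\ell\cdot\ell!\,\|w-w'\|^2. \tag{9}$$

For part 1, $\nabla^2P(e)$ is invertible, so $Q\circ F\equiv0$ only for $Q=0$. By Theorem 2, the $\ell$-th tensor powers of the $p$ limiting features almost surely span the symmetric tensors of order $\ell$. The target is therefore an exact linear combination of the limiting neurons, with almost surely finite coefficients. Convergence in law and (9) give $\mathcal R(W_T)\to0$.

For part 2, subtract $W^{\star\top}\Pi m_{j,t}$ from each neuron and renormalize. By Theorem 1 and (9), this changes $f$ by $o(1)$ in $L^2$. The new network is a function of $\langle e,W^\star z\rangle$ and $z^\perp$ only, so its error is at least the stated conditional variance. That variance is positive, because $B\ne0$ shows that $P$ is not a function of $\langle e,m\rangle$ alone. ∎

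## Appendix C. Proof of Theorem 3

This appendix is independent of the previous two and has its own notation.

### C.1 Preliminaries

We use two standard results on semialgebraic sets (Bochnak et al., 1998, Sections 2.3 and 9.3).

**Cylindrical decomposition.** Every finite semialgebraic partition of $\mathbb R^M$ has a finite semialgebraic refinement into cells with the following structure. For each $i$, the projections of the cells partition $\mathbb R^i$. Above a cell of $\mathbb R^i$, the cells of $\mathbb R^{i+1}$ are the graphs of finitely many ordered continuous functions and the bands that they delimit.

**Triviality (Hardt, 1980).** Let $\Omega$ and $\mathbb D$ be semialgebraic, and let finitely many semialgebraic subsets of $\Omega\times\mathbb D$ be given. Then $\Omega$ has a finite semialgebraic partition with the following property. For each piece $\Omega'$ there is a homeomorphism $(\omega,\zeta)\mapsto(\omega,h_\omega(\zeta))$ of $\Omega'\times\mathbb D$ such that membership of $(\omega,h_\omega(\zeta))$ in each given subset does not depend on $\omega$.

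We work on $V=\mathbb C^k$ with the real inner product $\langle u,v\rangle=\operatorname{Re}\sum_iu_i\bar v_i$. The gradient of $\Phi=\operatorname{Re}P$ for this inner product is
$$G(x)=\overline{\nabla P(x)} .$$
Preimages of complex algebraic sets under $G$ are complex algebraic. Since $P$ is real, $G^T(V)=F^T(V)$. A polynomial that vanishes on $\mathbb R^k$ vanishes on $V$. It therefore suffices to prove that all the sets $G^T(V)$, $T\ge1$, have the same Zariski closure.

Call a set *colourable* if it is a finite union of semialgebraic sets $C$, its colours, each satisfying $G(C)\cap C=\emptyset$. Finite unions and semialgebraic subsets of colourable sets are colourable. If a set that is not colourable is cut into finitely many semialgebraic pieces, then some piece contains both $x$ and $G(x)$, for some $x$.

### C.2 An invariant variety

By Noetherianity, there is a minimal complex algebraic set $Y^*$ whose complement is colourable. It contains the fixed point $0$. Let $Y$ be an irreducible component of $Y^*$. Then
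$$\text{no nonempty Zariski open subset of }Y\text{ is colourable.} \tag{10}$$
Otherwise, the part of that subset lying on no other component could be removed from $Y^*$.

The set $Y\setminus G^{-1}(Y)$ is Zariski open in $Y$ and disjoint from its image. So is the complement in $Y$ of the Zariski closure of $G(Y)$. By (10) both are empty. Hence $G(Y)$ is a Zariski dense subset of $Y$, and so is every $G^T(Y)$.

The theorem follows if we show that $G(V)\subset Y$, since then $G^T(Y)\subset G^T(V)\subset Y$ for all $T\geq1$. **Assume that $G(V)\not\subset Y$.** Fix a colouring of $V\setminus Y^*$. We will find a point that shares a colour with its image, which is a contradiction.

### C.3 The dynamics normal to $Y$ is a gradient map

Let $U$ be the set of $x\in Y$ such that $x$ and $G(x)$ are smooth points of $Y^*$. It is nonempty and Zariski open in $Y$. At a smooth point, write $\mathcal T_x$ for the tangent space and $\mathcal N_x=\mathcal T_x^\perp$. Both are complex subspaces. Let
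$$U_0=\{x\in U:\mathcal N_{G(x)}\cap\mathcal T_x=0\}.$$
The set $U\setminus U_0$ is colourable: cut the Grassmannian into finitely many small semialgebraic pieces and colour $x$ by the piece containing $\mathcal N_x$. In particular $U_0\ne\emptyset$.

Near a point $x\in U_0$, the inverse function theorem gives an analytic retraction $\pi$ onto $Y$ with $w-\pi(w)\in\mathcal N_{G(\pi(w))}$. Put
$$\Phi_Y(w)=\Phi(\pi(w))+\langle G(\pi(w)),\,w-\pi(w)\rangle .$$
The map $G\circ\pi$ takes values in $Y$, so its differential takes values orthogonal to $w-\pi(w)$. Differentiating $\Phi_Y$ then gives $\operatorname{grad}\Phi_Y=G\circ\pi$. Consequently
$$G=G\circ\pi+\operatorname{grad}(\Phi-\Phi_Y),\qquad(\Phi-\Phi_Y)(w)=\sum_{i\ge2}\frac1{i!}\operatorname{Re}\nabla^iP(\pi(w))\big[(w-\pi(w))^{\otimes i}\big].$$

Let $j\ge2$ be the least order for which $\nabla^jP(x)$ is nonzero on $\mathcal N_{G(x)}$ for some $x\in U$. Such an order exists. Otherwise $G=G\circ\pi$ would map an open set into $Y$, and hence map all of $V$ into $Y$.

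For $x\in U_0$, let $A_x$ be the projection onto $\mathcal N_{G(x)}$ along $\mathcal T_x$, and set
$$q_x(\nu)=\frac1{j!}\operatorname{Re}\nabla^jP(x)\big[(A_x\nu)^{\otimes j}\big].$$
The Taylor expansion of $\Phi-\Phi_Y$ at $x$ has no terms of degree below $j$, and its term of degree $j$ is $q_x$. So, uniformly for $b\in Y$ near $x$ and bounded $\theta$,
$$G(b+s\theta)=G(\pi(b+s\theta))+s^{j-1}\operatorname{grad}q_b(\theta)+O(s^j). \tag{11}$$

The space $\mathcal N_{G(x)}$ is spanned by the vectors $\overline{\nabla Q(G(x))}$, where $Q$ ranges over the ideal of $Y$. These vectors are polynomial in $x$. Hence the condition that $\nabla^jP(x)$ is nonzero on $\mathcal N_{G(x)}$ defines a nonempty Zariski open subset of $U$. By (10), and since $U\setminus U_0$ is colourable, the set $U_1=\{x\in U_0:q_x\ne0\}$ is not colourable.

The semialgebraic map $x\mapsto(\mathcal N_x,q_x/\|q_x\|)$ sends $U_1$ into a compact set. By a finite covering argument, there is a pair $(\mathcal N,q)$ such that, for every $\epsilon>0$,
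$$U(\epsilon)=\{x\in U_1:(\mathcal N_x,q_x/\|q_x\|)\text{ is within }\epsilon\text{ of }(\mathcal N,q)\}\quad\text{is not colourable.} \tag{12}$$

The limit $q$ is the real part of a nonzero complex form and is invariant under translation by $\mathcal N^\perp$. Its maximum on the unit sphere of $\mathcal N$ is therefore positive. At a maximizer $\theta_0$ we have $\operatorname{grad}q(\theta_0)=jq(\theta_0)\theta_0$. Hence there are $r_*>0$ and $\Lambda>1$ such that:

> (E) If $r\le r_*$ and $\|\theta-\theta_0\|\le r$, then every vector of $\mathcal N$ within distance $r$ of $\operatorname{grad}q(\theta)$ is a positive multiple of $\theta_0+\eta$, for some $\eta\perp\theta_0$ with $\|\eta\|\le\Lambda r$.

### C.4 A point with the colour of its image

**Coordinates.** For $x\in V$ and $u\in\mathcal N^\perp$, let $\psi_x(u)$ be the shortest $\nu\in\mathcal N$ with $x+u+\nu\in Y$, if it exists and is unique, and $0$ otherwise. This map is semialgebraic. For $x\in U(\epsilon)$ with $\epsilon$ small, $\psi_x$ is smooth near $0$, and near $x$ the set $Y^*$ is the graph $\{x+u+\psi_x(u)\}$.

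Let $\mathbb D$ be the product of the closed unit balls of $\mathcal N^\perp$ and of the real subspace $\mathcal N\cap\theta_0^\perp$. For $\omega=(x,r,t,s)\in V\times\mathbb R^3$ and $\zeta=(\zeta_1,\zeta_2)\in\mathbb D$, define
$$\Theta(\omega,\zeta)=x+t\zeta_1+\psi_x(t\zeta_1)+s(\theta_0+r\zeta_2).$$
Apply Hardt's theorem to the preimages under $\Theta$ of the colours of $V\setminus Y^*$. Refine the resulting partition of $V\times\mathbb R^3$ to a cylindrical decomposition, in the order $x,r,t,s$, compatible with the signs of $t$ and $s$.

**Choice of the base point.** Let $J$ bound the number of graphs in the variable $r$ above any cell of $V$. Choose $J+1$ disjoint intervals $I_i=[r_i,\Lambda r_i]$ with $0<r_i\le r_*$. For each $x$, at least one set $\{x\}\times I_i$ lies in a single cell of $(x,r)$-space. Label $x$ by the first such $i$ and by that cell. This is a finite semialgebraic labelling.

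Now choose $\epsilon$ sufficiently small compared with $\min_ir_i$. By (12), there is $x$ such that $x$ and $x'=G(x)$ both lie in $U(\epsilon)$ and have the same label. Fix this $x$, its index $i$, and $r=r_i$.

**The map in coordinates.** Let $0<s\le t$ be small, and set $\omega=(x,r,t,s)$ and $w=\Theta(\omega,\zeta)$. Then $w\notin Y^*$ for all $\zeta\in\mathbb D$. Write
$$G(w)=x'+u'+\psi_{x'}(u')+\nu',\qquad u'\in\mathcal N^\perp,\quad\nu'\in\mathcal N .$$
Then $\|u'\|\le C_xt$ for some constant $C_x\ge1$.

As a function of the point $G(w)$, the coordinate $\nu'$ is smooth near $x'$ and vanishes on $Y$. Its differential at $x'$ is the projection onto $\mathcal N$ along $\mathcal T_{x'}$. The first term on the right of (11) lies in $Y$, so
$$\nu'=s^{j-1}\|q_x\|\big(\operatorname{grad}q(\theta_0+r\zeta_2)+O(\epsilon)+o(1)\big).$$
The constant in $O(\epsilon)$ does not depend on $x$. The term $o(1)$ tends to zero with $t$, uniformly in $s\le t$ and $\zeta$. By the choice of $\epsilon$, the two errors total at most $r$ once $t$ is small. Property (E) then gives, after enlarging $C_x$,
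$$\nu'=s'(\theta_0+\eta'),\qquad 0<s'\le C_xs,\qquad \eta'\perp\theta_0,\qquad\|\eta'\|\le\Lambda r .$$
Set
$$r'=\max(r,\|\eta'\|),\qquad t'=\max(t,\|u'\|),\qquad\omega'=(x',r',t',s'),\qquad\zeta'=(u'/t',\,\eta'/r').$$
Then $r'\in I_i$, $t'\in[t,C_xt]$ and $\zeta'\in\mathbb D$. Both $\omega'$ and $\zeta'$ are continuous in $\zeta$, and
$$G(\Theta(\omega,\zeta))=\Theta(\omega'(\zeta),\zeta'(\zeta)). \tag{13}$$

**The fixed point.** The compact set $\mathcal K=\{x,x'\}\times I_i$ lies in one cell of $(x,r)$-space. The band immediately above $t=0$ over this cell has a positive continuous upper boundary, possibly infinite. For small $t$, it therefore contains $\mathcal K\times[t,C_xt]$. Fix such a $t$. By the same argument, for small $s$ the set
$$\mathcal K\times[t,C_xt]\times(0,C_xs]$$
lies in one cell. This cell contains $\omega$ and every $\omega'(\zeta)$.

Let $h$ be Hardt's trivialization over this cell. The map
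$$\zeta\longmapsto h_\omega\big(h_{\omega'(\zeta)}^{-1}(\zeta'(\zeta))\big)$$
is continuous from the compact convex set $\mathbb D$ to itself. By Brouwer's theorem it has a fixed point $\zeta$, at which $h_\omega^{-1}(\zeta)=h_{\omega'}^{-1}(\zeta')$. Hence $\Theta(\omega,\zeta)$ and $\Theta(\omega',\zeta')$ belong to the same colours. The first point lies outside $Y^*$, so it has a colour $C$. By (13), its image under $G$ also lies in $C$, contradicting $G(C)\cap C=\emptyset$.

Therefore $G(V)\subset Y$, which proves Theorem 3. ∎
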